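\documentclass[10pt, a4paper]{scrartcl}

\usepackage{latexsym,amssymb,amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\qed}{$\Box$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\numberwithin{equation}{section}

\title{A single score for nearly maximising worst-case precision at the top and recall at the top}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If the posterior class probability is only known to lie in some set, the classifiers with the best worst-case
precision at the top for different top fractions need not come from thresholding one score. We show that, for every
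such set, one randomised score nevertheless achieves $6/7 \approx 0.857$ of the optimum at all top fractions
simultaneously. No constant above $\sqrt3/2 \approx 0.866$ is possible. If the price is paid in list length instead,
the optimal factor is exactly $e$. The same results hold for recall at the top and for the power of maximin tests.
\\[1ex]
\textsc{Keywords:} Precision at the top, recall at the top, randomised decision classifier, model uncertainty,
maximin test, incremental maximisation.
\end{abstract}


\section{Introduction}
\label{se:intro}

A retrieval system returns one ordered list, and it does not know how far down this list the user will read.
Precision at the top and recall at the top measure the quality of an initial segment of the list. Each length of the
segment, or `top fraction' $\alpha$, defines an optimisation problem of its own.

If the joint distribution of features and class labels is known, these problems do not conflict.
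Extending a result of \citet{CV07}, \citet{Tasche} showed that each of them is solved by thresholding the posterior
probability of the positive class, with a randomised decision in the event of a tie. He emphasised the practical
consequence: one score serves for all $\alpha$, and only the threshold has to be adjusted.

Often, however, there are several candidates for the posterior probability. A query may have several meanings, groups
of users may disagree on relevance, or the training data may be compatible with many models. It is then natural to judge
a classifier by its worst-case precision or recall. The optimal classifier for a short list may now select instances
which the optimal classifier for a longer list rejects. This leads to the question studied in this note:
\emph{how much worst-case precision or recall is lost by insisting on one score for all top fractions?}

Under a structural assumption, the corresponding question of test theory has a classical answer. \citet{HS} proved
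that, for hypotheses described by 2-alternating capacities, there is a least favourable pair of distributions whose
likelihood ratio gives minimax tests at all levels. General hypotheses have no such pair. The algorithms of
\citet{GSB} for max-min fair ranking and of \citet{DG} for ranking with several objectives treat one given way of valuing
the list positions, and not all cut-offs at once.

The closest quantitative results of which we are aware concern incremental maximisation \citep{BDGH}, where
the elements of a set must be ordered such that every initial segment is nearly optimal. For monotone `accountable'
set functions, \citet{DKSW} gave a randomised algorithm that achieves the fraction $1/1.772 \approx 0.564$ of the
optimum, and their algorithm can be carried over to our problem. They also proved that no algorithm for their class
achieves more than $1/1.447 \approx 0.691$. \citet{BBBCDL} recently improved on the greedy algorithm for submodular
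objectives, but worst-case recall is not submodular.

Our results (Theorems~\ref{th:main} and \ref{th:limits} below) add to this work in three ways:
\begin{itemize}
\item One randomised score always achieves $6/7$ of the optimal worst-case performance at every top fraction.
In contrast to the theorem of \citeauthor{HS}, nothing is assumed about the set of distributions. The result holds
for every monotone concave performance measure.
\item No guarantee better than $\sqrt3/2$ is possible, even if the feature distribution and the proportion of positives
are known. This determines the best constant up to an error of less than $0.009$. We do not close the remaining gap.
\item Lists which are longer by the factor $e$ make the loss arbitrarily small, and no smaller factor does so.
This part adapts the idea behind the optimal ratio $e$ for randomised online bidding \citep{CKNY}.
\end{itemize}

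Our score is obtained by mixing classifiers which are nearly optimal for single top fractions. Mixtures of classifiers
are familiar from ROC analysis \citep{SNP}, and \citet{CV10} built scores by overlaying classifiers in the case of one
distribution, where the optimal classifiers are nested anyway. The new ingredients here are the rule for the mixing
weights and its analysis in Lemma~\ref{le:key}.

The remaining sections have the following content:
\begin{itemize}
\item Section~\ref{se:main} describes the setting, states and proves Theorem~\ref{th:main}, and comments on it.
\item In Section~\ref{se:precision}, the theorem is specialised to precision and recall, and to finite collections of documents.
\item Section~\ref{se:discrete} presents a family of discrete examples which yields the bounds $\sqrt3/2$ and $e$.
\item Section~\ref{se:concl} sums up the findings.
\end{itemize}


\section{Constrained maximisation of worst-case performance}
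\label{se:main}

We adopt the measure-theoretic setting of \citet{Tasche}, with a set of probability measures in the place of a single one.
We write $x^+ = \max(x,0)$.

\begin{assumption}\label{as:0}\
\begin{itemize}
\item $(\Omega, \mathcal{A})$ is a measurable space, and $A \in \mathcal{A}$ is the event that the instance is positive.
\item The sub-$\sigma$-field $\mathcal{H} \subset \mathcal{A}$ represents the information carried by the features.
\item $\mathcal{P}$ is a non-empty set of probability measures on $\mathcal{A}$. Its elements are called \emph{scenarios}.
\end{itemize}
\end{assumption}

A \emph{randomised decision classifier (RDC)} is an $\mathcal{H}$-measurable function $H:\Omega \to [0,1]$. Its value
is the probability with which the instance is predicted positive. Its worst-case predicted positive rate is
\begin{equation*}
r(H) \ =\ \sup_{\Prob \in \mathcal{P}} \E_\Prob[H].
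\end{equation*}

\begin{definition}\label{de:ranking}
Under Assumption~\ref{as:0}, a \emph{ranking} is a family $(G_\alpha)_{0<\alpha\le1}$ of RDCs such that
$r(G_\alpha) \le \alpha$ for all $\alpha$, and $G_\alpha \le G_{\alpha'}$ whenever $\alpha \le \alpha'$.
A \emph{performance measure} is a concave function $F$ from the set of all RDCs to $[0,\infty)$ such that $H \le H'$
implies $F(H) \le F(H')$.
\end{definition}

Lowering the threshold for a fixed score produces nested classifiers as in Definition~\ref{de:ranking}.
Conversely, the rankings constructed below come from a randomised score, see Remark~\ref{rm:comments}~(i).
The main example of a performance measure is the worst-case recall. It is concave because it is an infimum of linear functions.

The benchmark for a ranking is the performance that could be achieved if the top fraction were known in advance:
\begin{equation}\label{eq:V}
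V(\alpha) \ =\ \sup\bigl\{F(H) : H \text{ is RDC},\ r(H) \le \alpha\bigr\}, \qquad \alpha > 0.
\end{equation}
The function $V$ is non-decreasing and bounded by $F(1)$. It is concave because $F$ is concave and $r$ is convex.
From $F(H/\lambda) \ge F(H)/\lambda$ we also obtain
\begin{equation}\label{eq:sub}
V(\lambda\,\alpha) \ \le\ \lambda\,V(\alpha) \qquad \text{for } \lambda \ge 1.
\end{equation}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:0}, let $F$ be a performance measure and define $V$ by \eqref{eq:V}.
\begin{itemize}
\item[(i)] There is a ranking with $F(G_\alpha) \ge \frac67\,V(\alpha)$ for all $0 < \alpha \le 1$.
\item[(ii)] For each $c < 1$, there is a ranking with $F(G_\alpha) \ge c\,V(\alpha/e)$ for all $0 < \alpha \le 1$.
\end{itemize}
\end{theorem}

The idea of the proof is to let the permitted rate $\tau$ grow continuously. The increment $d\tau$ pays for the
weight $d\tau/S(\tau)$ of a classifier which is nearly optimal for some other top fraction $S(\tau)$.
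Classifiers for small fractions give much performance per unit of rate. But since an RDC cannot exceed $1$, we can only count on the most recent unit
of weight, and so these classifiers are soon displaced. The following lemma provides a choice of $S$ that balances
the two effects. In it, $\theta$ stands for the performance of the classifier being displaced.

\begin{lemma}\label{le:key}
Let $W:(0,\infty)\to(0,\infty)$ be bounded and twice continuously differentiable, with $W'>0$ and $W''<0$.
Let $\beta = 1.89$ and
\begin{equation*}
D(s) \ =\ W(s) - s\,W'(s), \qquad u(s) \ =\ \sqrt{s\,D(s)/W'(s)}.
\end{equation*}
Then $u$ is an increasing bijection of $(0,\infty)$, and $S(\tau) = u^{-1}(\beta\,\tau)$ satisfies
\begin{equation}\label{eq:key}
\theta + \int_0^\alpha \frac{\bigl(W(S(\tau))-\theta\bigr)^+}{S(\tau)}\,d\tau \ \ge\ 0.8572\;W(\alpha)
\qquad \text{for all } \alpha>0,\ \theta \ge 0.
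\end{equation}
\end{lemma}

\textbf{Proof of Theorem~\ref{th:main}.} By \eqref{eq:sub} and monotonicity, $V$ vanishes either everywhere or nowhere. In the first
case there is nothing to prove, so let $V>0$ and fix $\varepsilon>0$. For each integer $j$, choose an RDC with rate at most
$(1+\varepsilon)^j$ and performance at least $V((1+\varepsilon)^j)/(1+\varepsilon)$. Call this RDC $H_s$ for all
$s \in [(1+\varepsilon)^j, (1+\varepsilon)^{j+1})$. By \eqref{eq:sub},
\begin{equation*}
r(H_s) \le s \qquad\text{and}\qquad F(H_s) \ge (1+\varepsilon)^{-2}\,V(s).
\end{equation*}
For a continuous increasing function $S:(0,\infty)\to(0,\infty)$, define
\begin{equation}\label{eq:G}
G_\alpha \ =\ \min\left(1,\ \int_0^\alpha H_{S(\tau)}\,\frac{d\tau}{S(\tau)}\right).
\end{equation}
These RDCs increase with $\alpha$, and Tonelli's theorem gives $\E_\Prob[G_\alpha] \le \alpha$ for each scenario $\Prob$.
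Hence they form a ranking.

Suppose that $0<\tau_0<\alpha$ and $\int_{\tau_0}^\alpha d\tau/S(\tau) \le 1$. Then
$\int_{\tau_0}^\alpha H_{S(\tau)}\,d\tau/S(\tau)$ is a convex combination of $0$ and finitely many of the $H_s$, and it does not
exceed $G_\alpha$. Since $F$ is monotone, concave and non-negative, it follows that
\begin{equation}\label{eq:window}
F(G_\alpha) \ \ge\ (1+\varepsilon)^{-2} \int_{\tau_0}^\alpha \frac{V(S(\tau))}{S(\tau)}\,d\tau.
\end{equation}
With $S(\tau) = \tau$ and $\tau_0 = \alpha/e$, the integral in \eqref{eq:window} is at least $V(\alpha/e)$. This proves (ii).

For (i), take a smooth probability density $\rho$ with support in $[1,1+\varepsilon]$ and let
\begin{equation*}
W(s) \ =\ \int V(\lambda\,s)\,\rho(\lambda)\,d\lambda + \varepsilon\,V(1)\,\frac{s}{1+s}.
\end{equation*}
Then $W$ satisfies the assumptions of Lemma~\ref{le:key}. By \eqref{eq:sub}, which also implies $V(s) \ge V(1)\min(s,1)$,
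we have $V \le W \le (1+2\varepsilon)\,V$. We use the function $S$ from the lemma in \eqref{eq:G}.

If $\int_0^\alpha d\tau/S(\tau) > 1$, choose $\tau_0>0$ with $\int_{\tau_0}^\alpha d\tau/S(\tau) = 1$ and put
$\theta = W(S(\tau_0))$. Then $\int_{\tau_0}^\alpha W(S(\tau))\,d\tau/S(\tau)$ equals the left-hand side of \eqref{eq:key}.
Otherwise, put $\theta=0$ and let $\tau_0 \downarrow 0$. In both cases, \eqref{eq:window} and \eqref{eq:key} give
\begin{equation*}
F(G_\alpha) \ \ge\ \frac{0.8572}{(1+\varepsilon)^2\,(1+2\varepsilon)}\;V(\alpha).
\end{equation*}
As $0.8572 > 6/7$, statement (i) follows for sufficiently small $\varepsilon$. \hfill\qed

\medskip
\textbf{Proof of Lemma~\ref{le:key}.} $D(s)$ is the intercept of the tangent to $W$ at $s$. By strict concavity, $D$ is increasing
and $0 \le W(0+) < D(s) < W(s)$. Since $D/W'$ is positive and increasing, $u$ increases continuously from $0$ to $\infty$.

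Replacing $W(s)$ with $W(\alpha s)/W(\alpha)$ turns $S(\tau)$ into $S(\alpha\tau)/\alpha$. We may therefore assume that
$\alpha = W(1) = 1$, and then also that $\theta<1$. Let $h(s) = (W(s)-\theta)^+/s$. Then $h(1) = 1-\theta$, and
$h'(s) = (\theta - D(s))/s^2$ wherever $W(s)>\theta$. The left-hand side of \eqref{eq:key} equals $1-\Delta/\beta$, with
\begin{equation*}
\Delta \ =\ \int_0^\beta \bigl(h(1) - h(u^{-1}(x))\bigr)\,dx.
\end{equation*}
Since $1 - 0.2698/1.89 > 0.8572$, it suffices to show that $\Delta \le 0.2698$. Write the integrand as an integral of $h'$,
replace $h'$ with its positive part on $(0,1)$, and change the order of integration. This gives $\Delta \le I_1 + I_2$, where
\begin{equation*}
I_1 = \int_{\{s<1:\,W(s)>\theta\}} u(s)\,\frac{(\theta-D(s))^+}{s^2}\,ds, \qquad
I_2 = \int_1^\infty (\beta-u(s))^+\,\frac{D(s)-\theta}{s^2}\,ds.
\end{equation*}
In the next two steps we show that each of these integrals is bounded by its value for some affine function $W$.

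\medskip
\emph{Step 1: the bound for $I_1$.} We claim that
\begin{equation}\label{eq:K1}
I_1 \ \le\ K_1(\theta) := 2\,w^2\sqrt{1-w-w^2}, \qquad \text{where } w \ge 0 \text{ solves } \theta = 2w^2+w^3.
\end{equation}
If $\theta \le W(0+)$, then $I_1=0$. Otherwise substitute $v = W(s)$. With $d(v) = D(W^{-1}(v))$, we have
$dv = (v-d(v))\,ds/s$ and $u = s\sqrt{d(v)/(v-d(v))}$. Hence
\begin{equation*}
I_1 = \int_\theta^1 \varphi(v,d(v))\,dv, \qquad \varphi(v,d) = \frac{\sqrt d\,(\theta-d)^+}{(v-d)^{3/2}}.
\end{equation*}
For $0<d<\theta$, the derivative $\partial_d \varphi$ has the sign of $\theta v - d\,(3v-2\theta)$. So $\varphi(v,\cdot)$
increases up to the point $d^*(v) = \theta v/(3v-2\theta) < \theta$ and is non-increasing afterwards.

We now use the pooling argument known from isotonic regression. The function $d$ is increasing and $d^*$ is decreasing.
Therefore any two of the closed intervals with endpoints $d(v)$ and $d^*(v)$, $\theta<v<1$, intersect. All of them
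then contain $d_0 = \sup_v \min(d(v),d^*(v)) \le \theta$, and so $\varphi(v,d(v)) \le \varphi(v,d_0)$ for all $v$.
With $w = \sqrt{(\theta-d_0)/(1-d_0)}$, we obtain
\begin{equation*}
I_1 \ \le\ 2\sqrt{d_0}\left(\sqrt{\theta-d_0} - \frac{\theta-d_0}{\sqrt{1-d_0}}\right)
\ =\ 2\sqrt{1-\theta}\;\frac{w\,\sqrt{\theta-w^2}}{1+w}.
\end{equation*}
As a function of $w \in [0,\sqrt\theta]$, the last expression is largest when $\theta = 2w^2+w^3$. For this $w$ we have
$1-\theta = (1+w)(1-w-w^2)$, and \eqref{eq:K1} follows.

\medskip
\emph{Step 2: the bound for $I_2$.} We claim that
\begin{equation}\label{eq:K2}
I_2 \ \le\ K_2(\theta) := \frac{2}{27\,\beta}\,\bigl((\beta-2\theta)^+\bigr)^3.
\end{equation}
The proof is a verification argument as in dynamic programming. For $s \ge 1$ and $0 \le d < W(s)$, let
\begin{equation*}
U(s,d) = s\,\sqrt{\frac{d}{W(s)-d}}, \qquad
\ell(s,d) = \frac{(d-\theta)^+\,\bigl((\beta-U(s,d))^+\bigr)^2}{\beta\,s},
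\end{equation*}
and let $\ell(s,d) = 0$ for $d \ge W(s)$. Note that $U(s,D(s)) = u(s)$. The functions $\ell$ and
$M(s) = \max_{d \ge D(s)} \ell(s,d)$ are continuous. Denote the integrand of $I_2$ by $g(s)$. We show that
\begin{equation}\label{eq:dini}
\limsup_{t \uparrow s} \frac{M(s)-M(t)}{s-t} \ \le\ -g(s) \qquad \text{for all } s>1.
\end{equation}
If $M(s)=0$, then $g(s) \le 0$, and \eqref{eq:dini} holds because $M \ge 0$. So assume $M(s)>0$, let $d$ be a maximiser, and
abbreviate $v=W(s)$, $D=D(s)$, $u=u(s)$ and $U=U(s,d)$. Then $\theta<d<v$ and $u \le U<\beta$.
For $t<s$ we have $d \ge D(t)$ and hence $M(t) \ge \ell(t,d)$. Thus it suffices to prove $\partial_s\ell(s,d) + g(s) \le 0$.
Using $W'(s) = (v-D)/s$, we find
\begin{equation}\label{eq:two}
s^2\bigl(\partial_s\ell(s,d) + g(s)\bigr) \ =\ -(d-D)(\beta-U) + T_1 + T_2,
\end{equation}
where
\begin{equation*}
T_1 = (d-D)(\beta-U)\,\frac{(d-\theta)\,U}{\beta\,(v-d)}, \qquad T_2 = (U-u)(D-\theta).
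\end{equation*}
If $d=D$, all three terms in \eqref{eq:two} vanish. If $d>D$, then $\partial_d\ell(s,d)=0$, which means
\begin{equation}\label{eq:foc}
\beta-U \ =\ 2\,(d-\theta)\,\partial_d U(s,d) \ =\ \frac{(d-\theta)\,U\,v}{d\,(v-d)}.
\end{equation}
Since $s \ge 1$, we have $d/v = U^2/(s^2+U^2) \le U/2$. By \eqref{eq:foc}, the fraction in $T_1$ satisfies
\begin{equation*}
\frac{(d-\theta)\,U}{\beta\,(v-d)} \ =\ \frac{(\beta-U)\,d}{\beta\,v} \ \le\ \frac{(\beta-U)\,U}{2\beta}
\ \le\ \frac\beta8 \ <\ \frac12.
\end{equation*}
Hence $T_1 \le \frac12(d-D)(\beta-U)$. The same bound holds for $T_2$. This is obvious if $D \le \theta$. If $D>\theta$,
observe that
\begin{equation*}
(x-\theta)\,\partial_d U(s,x) \ =\ \Bigl(1-\frac\theta x\Bigr)\,\frac{U(s,x)\,v}{2\,(v-x)}
\end{equation*}
is increasing in $x \in (\theta,v)$. Together with \eqref{eq:foc}, this gives
\begin{equation*}
T_2 \ \le\ \int_D^d (x-\theta)\,\partial_d U(s,x)\,dx \ \le\ \tfrac12\,(d-D)(\beta-U).
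\end{equation*}
So \eqref{eq:two} is non-positive, and \eqref{eq:dini} is proved.

By \eqref{eq:dini}, the continuous function $M(s) + \int_1^s g(t)\,dt$ is non-increasing. Therefore $I_2 \le M(1)$.
For $s=1$ we have $d = U^2/(1+U^2) \le U/2$, and so
\begin{equation*}
M(1) \ \le\ \max_{0 \le U \le \beta} \frac{(U/2-\theta)^+\,(\beta-U)^2}{\beta} \ =\ K_2(\theta).
\end{equation*}

\medskip
\emph{Step 3: $K_1+K_2 \le 0.2698$ on $[0,1)$.} In terms of the parameter $w<0.62$ from \eqref{eq:K1}, we have
$K_1'(\theta) = (1-2w)/\sqrt{1-w-w^2}$. The derivative of this expression with respect to $w$ has the sign of $2w-3/2<0$.
Hence $K_1$ is concave, and each $w \in (0,1/2]$ gives a tangent bound
\begin{equation}\label{eq:tangent}
K_1(\theta) \ \le\ \frac{w^3 + (1-2w)\,\theta}{\sqrt{1-w-w^2}} \qquad \text{for all } 0 \le \theta < 1.
\end{equation}
The sum of $K_2$ and an affine function is convex, so on an interval it is largest at an endpoint.
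The table shows the values at the endpoints of six intervals. All coefficients and values are rounded upwards.
\begin{center}
\begin{tabular}{c|c|c|c|c}
Range of $\theta$ & $w$ & Bound \eqref{eq:tangent} & Bound $+\,K_2$, left end & Bound $+\,K_2$, right end\\ \hline
$[0.00,\,0.10]$ & $0.16$ & $0.0046 + 0.7536\,\theta$ & $0.2692$ & $0.2692$\\
$[0.10,\,0.22]$ & $0.26$ & $0.0215 + 0.5854\,\theta$ & $0.2693$ & $0.2698$\\
$[0.22,\,0.35]$ & $0.35$ & $0.0591 + 0.4131\,\theta$ & $0.2695$ & $0.2698$\\
$[0.35,\,0.46]$ & $0.41$ & $0.1062 + 0.2772\,\theta$ & $0.2693$ & $0.2695$\\
$[0.46,\,0.60]$ & $0.45$ & $0.1546 + 0.1697\,\theta$ & $0.2685$ & $0.2693$\\
$[0.60,\,1.00]$ & $0.50$ & $0.25$ & $0.2629$ & $0.2500$
\end{tabular}
\end{center}
It follows that $\Delta \le K_1(\theta)+K_2(\theta) \le 0.2698$. \hfill\qed

\begin{remark}\label{rm:comments}\
\emph{%
\begin{itemize}
\item[(i)] The ranking \eqref{eq:G} comes from a randomised score. Draw $Z$ uniformly from $(0,1)$, independently of the
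instance, and let $R = \inf\{\alpha \in (0,1]: G_\alpha \ge Z\}$, with $\inf\emptyset = 1$. Since $G_\alpha$ is continuous in
$\alpha$, we have $\{R \le \alpha\} = \{Z \le G_\alpha\}$ for $0<\alpha<1$. Thus thresholding the score $1-R$ at $1-\alpha$
realises $G_\alpha$.
\item[(ii)] The construction uses the scenarios only through the classifiers $H_s$ and the curve $V$. The choice
of $S$ has a simple description: $S(\tau)$ is the point $s$ which maximises $W(s)/\sqrt{s^2+\beta^2\tau^2}$.
Indeed, the derivative of this expression has the sign of $\beta^2\tau^2-u(s)^2$.
\item[(iii)] Let $\mathcal{P}$ be any null hypothesis, let $\mathcal{Q}$ be any alternative, and take
$F(H) = \inf_{\mathrm{Q}\in\mathcal{Q}} \E_{\mathrm{Q}}[H]$. Then $V(\alpha)$ is the maximin power at level $\alpha$, and $R$ from (i) is a
valid randomised $p$-value. Hence every testing problem has one $p$-value whose worst-case power is at least $6/7$
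of the maximin power at all levels. Neither a least favourable pair nor a dominating measure is needed.
\end{itemize}}
\end{remark}


\section{Application to worst-case precision at the top and recall at the top}
\label{se:precision}

In this section, we assume that $\Prob[A]>0$ for all scenarios and that all scenarios coincide on $\mathcal{H}$.
That is, the feature distribution is known and the uncertainty is about the posterior probability
$\Prob[A\,|\,\mathcal{H}]$. Then $r(H) = \E[H]$ is the ordinary predicted positive rate. For $\E[H]>0$, the worst-case precision
and recall are
\begin{equation*}
\text{precision}_{\mathcal{P}}(H) = \inf_{\Prob\in\mathcal{P}} \frac{\E_\Prob[H\,\mathbf{1}_A]}{\E[H]}, \qquad
\text{recall}_{\mathcal{P}}(H) = \inf_{\Prob\in\mathcal{P}} \frac{\E_\Prob[H\,\mathbf{1}_A]}{\Prob[A]}.
\end{equation*}

\begin{corollary}\label{co:precision}
There is a ranking $(\widetilde G_\alpha)$ such that, for all $0<\alpha\le1$, we have $\E[\widetilde G_\alpha] = \alpha$ and
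\begin{equation*}
\mathrm{precision}_{\mathcal{P}}(\widetilde G_\alpha) \ \ge\ \tfrac67 \sup_{H\ \mathrm{is\ RDC},\ \E[H]=\alpha} \mathrm{precision}_{\mathcal{P}}(H).
\end{equation*}
The same statement holds for recall. If $\Prob[A]$ does not depend on the scenario, one ranking satisfies both statements.
\end{corollary}

\textbf{Proof.} Apply Theorem~\ref{th:main}~(i) with $F(H) = \inf_\Prob \E_\Prob[H\,\mathbf{1}_A]$ for precision and with
$F = \text{recall}_{\mathcal{P}}$ for recall. These two functions are proportional if $\Prob[A]$ is constant.
It remains to raise $m(\alpha) = \E[G_\alpha]$ to exactly $\alpha$. Put $\widetilde G_1 = 1$ and
\begin{equation*}
\widetilde G_\alpha \ =\ 1 - \frac{1-\alpha}{1-m(\alpha)}\,(1-G_\alpha), \qquad 0<\alpha<1.
\end{equation*}
Then $G_\alpha \le \widetilde G_\alpha \le 1$ and $\E[\widetilde G_\alpha] = \alpha$. By \eqref{eq:G}, we have
$m(\alpha')-m(\alpha) \le \alpha'-\alpha$ for $\alpha \le \alpha'$. Hence $\alpha-m(\alpha)$ is non-negative and non-decreasing,
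and so $(1-\alpha)/(1-m(\alpha))$ is non-increasing. Therefore the $\widetilde G_\alpha$ are nested. \hfill\qed

\medskip
Now consider a collection of $N$ documents, and let the feature be the index of a document drawn uniformly at random. A scenario
then is a vector of $N$ relevance probabilities. With $\widetilde G_0 = 0$, the numbers
\begin{equation*}
\widetilde G_{k/N}(i) - \widetilde G_{(k-1)/N}(i), \qquad i,k = 1,\ldots,N,
\end{equation*}
form a doubly stochastic matrix. By the Birkhoff--von Neumann theorem, this matrix is a convex combination of permutation matrices.
So there is a random ordering of the collection which puts document $i$ among the first $k$ with probability $\widetilde G_{k/N}(i)$.
For every $k$, its worst-case expected precision@k is at least $6/7$ of that of the best random selection of $k$ documents.

\citet{Tasche} needs randomised decisions only to resolve ties. With several scenarios they are indispensable.
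Take three documents and the two scenarios $(\varepsilon,1,0)$ and $(\varepsilon,0,1)$.
A deterministic ordering which does not start with the first document has worst-case precision@1 equal to $0$, although
$\varepsilon$ is achievable. An ordering which does start with it has worst-case precision@2 equal to $\varepsilon/2$, although $1/2$ is achievable.
Hence deterministic orderings cannot guarantee any positive fraction of the optimum.


\section{The discrete case with rare positives}
\label{se:discrete}

We now show that little can be gained over Theorem~\ref{th:main}~(i), and nothing over Theorem~\ref{th:main}~(ii).

\begin{theorem}\label{th:limits}
Let $F$ be the worst-case recall. Consider models with finitely many feature values and finitely many scenarios, all of which
have the same feature distribution and the same value of\/ $\Prob[A]$.
\begin{itemize}
\item[(i)] For each $c>\sqrt3/2$, there is such a model in which no ranking satisfies $F(G_\alpha) \ge c\,V(\alpha)$ for all $\alpha$.
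\item[(ii)] For each $0<\kappa<e$, there are $c<1$ and such a model in which no ranking satisfies
$F(G_\alpha) \ge c\,V(\alpha/\kappa)$ for all $\alpha$.
\end{itemize}
\end{theorem}

In these models, precision and recall at a given top fraction are proportional. Hence (i) also applies to the constant for precision in
Corollary~\ref{co:precision}.

The models depend on an integer $n \ge 2$, numbers $a>0$ and $b>1$, and a small $\delta>0$. Let $v_0=0$ and
$v_i = a+a^2+\dots+a^i$.
\begin{itemize}
\item The feature $X$ takes the values $0,1,\ldots,n+1$, and $\mathcal{H}=\sigma(X)$. The value $0$ has probability $\delta^2$, and
each value $i \in \{1,\ldots,n\}$ has probability $\delta\,b^i$. The remaining probability belongs to $n+1$.
\item There are $n$ scenarios. Scenario $\Prob_j$ is given by
\begin{equation*}
\Prob_j[A \cap \{X=0\}] = \delta^3\,v_{j-1}, \qquad \Prob_j[A \cap \{X=i\}] = \delta^3\,(v_i-v_{j-1})^+, \quad 1 \le i \le n.
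\end{equation*}
\item These numbers add up to at most $\delta^3\,n\,v_n$. We choose $\Prob_j[A \cap \{X=n+1\}]$ such that $\Prob_j[A] = \delta^3\,n\,v_n$.
\end{itemize}
For sufficiently small $\delta$, all the resulting posterior probabilities lie in $[0,1]$. The groups $\{X=i\}$, $1 \le i \le n$, resemble the
separable instances of \citet{DKSW}. The additional group $\{X=0\}$ is nearly free to select. Its purpose is to prevent the benefits of the
other groups from simply adding up.

\medskip
\textbf{Proof of Theorem~\ref{th:limits}.} Multiplying by a constant, we may take $F(H) = \delta^{-3}\min_j \E_{\Prob_j}[H\,\mathbf{1}_A]$.
The indicator of $\{X \in \{0,j\}\}$ has rate $\alpha_j = \delta^2+\delta\,b^j$. In scenario $l$ it achieves
$v_{l-1} + (v_j-v_{l-1})^+ \ge v_j$. Hence $V(\alpha_j) \ge v_j$.

Fix $n,a,b$ and $c,\kappa>0$. Suppose that for all small $\delta$ there is a ranking with
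$F(G_{\kappa\alpha_j}) \ge c\,V(\alpha_j)$ for $j=1,\ldots,n$. Along a suitable sequence $\delta \to 0$, the values of
$G_{\kappa\alpha_j}$ on $\{X=i\}$ converge to limits $y_{ji} \in [0,1]$, which are non-decreasing in $j$. The rate constraint forces $y_{j,n+1}=0$.
In the limit, the rate constraint and scenario $j$ therefore give
\begin{equation}\label{eq:limit}
t_j := \sum_{i=1}^n b^i\,y_{ji} \ \le\ \kappa\,b^j, \qquad
c\,v_j \ \le\ v_{j-1} + \sum_{i=j}^n (v_i-v_{j-1})\,y_{ji}.
\end{equation}
Put $y_{0i}=t_0=0$ and
\begin{equation*}
L_m = \sum_{k=0}^m (1+a+\dots+a^k), \qquad C = \max_{0 \le m<n} L_m\,b^{-m}.
\end{equation*}
In the second inequality of \eqref{eq:limit}, subtract $v_{j-1}$, divide by $a^j = v_j-v_{j-1}$ and sum over $j$.
Writing $y_{ji}$ as a sum of non-negative increments, we obtain
\begin{align}
n - (1-c)\sum_{j=1}^n \frac{v_j}{a^j}
& \ \le\ \sum_{l=1}^n \sum_{i=l}^n L_{i-l}\,(y_{li}-y_{l-1,i})\notag\\
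& \ \le\ C \sum_{l=1}^n b^{-l}\,(t_l-t_{l-1})
\ \le\ C\,\kappa\,\Bigl(n - \frac{n-1}{b}\Bigr).\label{eq:necessary}
\end{align}
The last step follows from summation by parts and $t_l \le \kappa\,b^l$. It remains to find parameters which violate \eqref{eq:necessary}.

For (i), we may assume $c \le 1$. Let $\kappa=1$ and $b=a+2$. By the binomial theorem,
$L_m = \sum_{k=0}^m (m+1-k)\,a^k \le (a+2)^m$, and so $C=1$. For $a>1$ we have $v_j/a^j \le a/(a-1)$. Then \eqref{eq:necessary} implies
\begin{equation*}
1-c \ \ge\ \Bigl(1-\frac1n\Bigr)\,\frac{a-1}{a\,(a+2)}.
\end{equation*}
For $a = 1+\sqrt3$, the last fraction equals $1-\sqrt3/2$. If $c>\sqrt3/2$, the inequality fails for large $n$.

For (ii), let $a<1$. Then $L_m \le (m+1)/(1-a)$. Since $x\,b^{-x} \le 1/(e\log b)$ for $x>0$, it follows that
$C \le b/((1-a)\,e\log b)$. With $c=1$, inequality \eqref{eq:necessary} would imply
\begin{equation*}
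\kappa \ \ge\ \frac{(1-a)\,e\,\log b}{b-1+1/n}.
\end{equation*}
If $\kappa<e$, this is false for $a$ close to $0$, $b$ close to $1$ and $n$ sufficiently large. For such parameters,
\eqref{eq:necessary} fails at $c=1$, and by continuity it fails for some $c<1$ as well. \hfill\qed

\medskip
Two scenarios and two top fractions are already enough for a noticeable loss. With $n=2$, $a=1$, $b=3$ and $\kappa=1$,
inequality \eqref{eq:necessary} reads $c \le 8/9$.


\section{Conclusions}
\label{se:concl}

When the posterior class probability is known, one score is optimal for all top fractions. We have seen that this property
fails as soon as there are two candidates for the posterior, but that it always holds approximately if the score may be randomised.
Whatever the set of candidates, one score loses at most one seventh of the optimal worst-case precision or recall at any top fraction.
Alternatively, the loss can be made arbitrarily small by lengthening the list by the factor $e$, which is optimal.

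The best constant in the first statement lies between $6/7$ and $\sqrt3/2$. We expect it to be $\sqrt3/2$ but have no proof of this.
Our results concern the population level, and the estimation of the classifiers $H_s$ and of the curve $V$ from data is not treated here.


\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem[Bernstein et~al.(2022)]{BDGH}
A.~Bernstein, Y.~Disser, M.~Gro{\ss}, and S.~Himburg.
General bounds for incremental maximization.
\emph{Mathematical Programming}, 191:953--979, 2022.

\bibitem[Bienkowski et~al.(2026)]{BBBCDL}
M.~Bienkowski, J.~Blikstad, J.~Byrka, M.~Costa, Y.~Disser, and A.~Lutz.
Incremental submodular maximization: Better than greedy.
arXiv:2606.28558, 2026.

\bibitem[Chrobak et~al.(2008)]{CKNY}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young.
Incremental medians via online bidding.
\emph{Algorithmica}, 50:455--478, 2008.

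\bibitem[Cl{\'e}men{\c{c}}on and Vayatis(2007)]{CV07}
S.~Cl{\'e}men{\c{c}}on and N.~Vayatis.
Ranking the best instances.
\emph{Journal of Machine Learning Research}, 8:2671--2699, 2007.

\bibitem[Cl{\'e}men{\c{c}}on and Vayatis(2010)]{CV10}
S.~Cl{\'e}men{\c{c}}on and N.~Vayatis.
Overlaying classifiers: A practical approach to optimal scoring.
\emph{Constructive Approximation}, 32:619--648, 2010.

\bibitem[Devanur and Gopi(2024)]{DG}
N.~R. Devanur and S.~Gopi.
Ranking with multiple objectives.
arXiv:2410.12139, 2024.

\bibitem[Disser et~al.(2023)]{DKSW}
Y.~Disser, M.~Klimm, K.~Schewior, and D.~Weckbecker.
Incremental maximization via continuization.
arXiv:2305.01310, 2023.

\bibitem[Garc{\'i}a-Soriano and Bonchi(2021)]{GSB}
D.~Garc{\'i}a-Soriano and F.~Bonchi.
Maxmin-fair ranking: Individual fairness under group-fairness constraints.
arXiv:2106.08652, 2021.

\bibitem[Huber and Strassen(1973)]{HS}
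P.~J. Huber and V.~Strassen.
Minimax tests and the Neyman--Pearson lemma for capacities.
\emph{Annals of Statistics}, 1:251--263, 1973.

\bibitem[Scott et~al.(1998)]{SNP}
M.~J.~J. Scott, M.~Niranjan, and R.~W. Prager.
Realisable classifiers: Improving operating performance on variable cost problems.
In \emph{Proceedings of the British Machine Vision Conference}, 1998.

\bibitem[Tasche(2018)]{Tasche}
D.~Tasche.
A plug-in approach to maximising precision at the top and recall at the top.
arXiv:1804.03077, 2018.

\end{thebibliography}

\end{document}
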